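# A Short Proof of the Fundamental Limit of Continual Learning Against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) trains one model on a stream of tasks, which gives an adversary repeated opportunities to poison it. Hu and Duan (2026) showed that regularization-based CL cannot guarantee convergence under frequent attacks that are either shifted, or non-shifted with a budget at least linear in the number of tasks. Their proof solves the learner's error recursion and studies its bias and variance separately. In this paper, we prove the same theorem without solving any recursion. We first observe that a regularized learner never moves while every label agrees with its initial prediction, which settles the shifted case. We then multiply the perturbation by a zero-mean coin that rarely differs from one, which settles the non-shifted case. The proof takes a few lines and also covers regularizers chosen from the poisoned data. The same attack extends the limit to nonlinear models, to arbitrarily small linear fractions of poisoned tasks, and to learners with unlimited memory.

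## 1. Introduction

Continual learning (CL) asks a model to absorb new tasks while retaining what it learned from earlier ones. A standard approach penalizes movement away from the previous model (Kirkpatrick et al., 2017). Its theory is most developed for linear regression. For example, Evron et al. (2022) bound forgetting under minimum-norm updates, and Zhao et al. (2024) derive optimal weights for generalized $\ell_2$-regularization.

However, the task stream may be corrupted. Experiments show that poisoning can erase earlier knowledge (Abbasi et al., 2024) and block new learning (Kluss and Bunzel, 2026). Hu and Duan (2026) give a theory of such attacks, classified by frequency, magnitude and pattern. Their main theorem (Theorem 3.1 there) is a fundamental limit: no regularization-based method guarantees convergence under frequent shifted attacks, or under frequent unbounded non-shifted attacks.

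Their proof, the only one we know, follows the learner's dynamics. It unrolls the error recursion and distinguishes cases according to whether a product of contraction factors vanishes. It then computes the limiting bias for one attack, and bounds the variance for a second attack by a telescoping identity and the Cauchy–Schwarz inequality. These calculations treat the regularizers as deterministic.

This leads to two questions:

*(i) Can the limit be proved without analyzing the learning dynamics?*

*(ii) Does it persist when the defender reacts to the data it receives?*

We answer both affirmatively. Table 1 compares the two proofs, and our contributions are the following.

- *One short argument for both regimes.* After fixing the model in Section 2, we establish the full theorem in Section 3 with an attack that freezes the model at its initialization.
- *Extensions by the same attack.* Section 4 treats nonlinear models, small poisoned fractions and arbitrary learners, and shows that the linear budget threshold is sharp.

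**Table 1.** Two proofs of the fundamental limit.

| | Hu and Duan (2026) | This paper |
|---|---|---|
| Fact used about the update | Unrolled error recursion | $w_0$ is a fixed point |
| Case distinction on the regularizers | In both parts | None |
| Shifted attacks | Limit of the bias | $w_T=w_0$ |
| Non-shifted attacks | Telescoping and Cauchy–Schwarz | The same attack times a coin |
| Regularizers covered by the proof | Deterministic | Also random or data-dependent |

Both ingredients have precedents. Altering data so that a chosen model has nothing left to learn is the idea behind unlearnable examples (Huang et al., 2021) and the KKT and gradient canceling attacks (Koh et al., 2022; Lu et al., 2023). Correcting a mean by a rare, distant atom goes back to Bahadur and Savage (1956). The versions closest to ours are the scaled Bernoulli lower bound for mean estimation of Devroye et al. (2016, Theorem 3.1) and the unbiased gradient oracle of Arjevani et al. (2023), which reveals a new coordinate only with small probability. Our contribution is to combine these ideas into a proof of the CL limit. We use no result from these works.

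Hu and Duan also prove guarantees for two particular defenses (their Theorems 4.4 and 5.3). These are independent of the limit, and we do not reprove them. Appendix C records that the first needs an additional hypothesis.

## 2. System Model and Problem Formulation

This section recalls the learner and the adversary of Hu and Duan (2026), in the uniform task distribution setting of their theorem.

### 2.1 Continual Learning Model

Tasks $t=1,\dots,T$ arrive in order. Task $t$ consists of $n_t$ fresh independent samples $z=(x,y)$ from a common distribution $\mathcal D$. Starting from a given model $w_0$, the learner receives a possibly poisoned dataset $D_t$ and computes

$$
w_t\in\arg\min_w\Big\{\frac1{n_t}\sum_{z\in D_t}\ell(w,z)+\frac12\|w-w_{t-1}\|_{H_t}^2\Big\}.\tag{1}
$$

A *regularization-based method* is any rule for choosing the matrices $H_t\succeq0$. The rule may use the horizon $T$, all data received so far including $D_t$, and private randomness. We also allow it to reject a task ($H_t=\infty$) or to roll back to an earlier iterate.

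The excess risk per task is

$$
\mathcal R(w)=\mathbb E_{z\sim\mathcal D}[\ell(w,z)]-\inf_{w'}\mathbb E_{z\sim\mathcal D}[\ell(w',z)],
$$

and *convergence* means $\mathbb E[\mathcal R(w_T)]\to0$ as $T\to\infty$. The excess risk summed over all tasks is $T\mathcal R(w)$, so our lower bounds apply to it as well.

### 2.2 Data Poisoning Attack Model

The adversary may poison $K$ tasks. It poisons task $t$ by adding to the data a possibly random perturbation $\eta_t$ with $\mathbb E\|\eta_t\|_F^2\le M$. Its information $\mathcal I_t$ before drawing $\eta_t$ comprises the history and the current clean dataset. Our attacks change labels only.

**Definition 2.1.** An attack is *frequent* if $K=\Theta(T)$.

**Definition 2.2.** An attack is *unbounded* if $M=\Omega(T)$, and *bounded* if $M=o(T)$.

**Definition 2.3.** An attack is *non-shifted* if $\mathbb E[\eta_t\mid\mathcal I_t]=0$ for every $t$, and *shifted* otherwise.

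## 3. Fundamental Limits by Freezing the Learner

We use the same problem instances as Hu and Duan. A *scalar instance* has one sample per task, with

$$
x_t=1,\qquad y_t=w^*+\varepsilon_t,\qquad \ell(w,(x,y))=(w-y)^2,
$$

where the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2\in[0,\infty)$. Thus $\mathcal R(w)=(w-w^*)^2$. As in their argument, the initial model is not already optimal: $w_0\ne w^*$. Put

$$
V=\mathbb E[(w_0-y_t)^2]=\sigma^2+(w_0-w^*)^2 .
$$

**Theorem 3.1.** *In every scalar instance, there are attacks poisoning all tasks with the following effect on every regularization-based method, for every $T$.*

*(a) A shifted attack with the constant budget $V$ forces $\mathcal R(w_T)=\mathcal R(w_0)>0$.*

*(b) For every $M>0$, a non-shifted attack with budget $M$ forces*

$$
\mathbb E[\mathcal R(w_T)]\ge e^{-VT/M}\,\mathcal R(w_0).
$$

*Consequently, in the uniform task distribution setting, no regularization-based method guarantees convergence under frequent shifted attacks, or under frequent, unbounded, non-shifted attacks.*

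The last sentence is Theorem 3.1 of Hu and Duan (2026). Appendix A contains the complete proof, whose idea is as follows. In (a), the adversary replaces each label by $w_0$. Both terms of (1) then vanish at $w_0$, so the choice of $H_t$ is irrelevant. In (b), the adversary does the same, except that with probability about $V/M$ it makes a large move in the opposite direction to restore a zero mean. When $M=\Omega(T)$, there is a constant probability that this move never occurs.

The instance and the attacks are fixed before the method is chosen. Since a budget is only an upper bound, (a) also covers unbounded shifted attacks. When $\sigma=0$, the attack in (a) is the deterministic constant shift $w_0-w^*$.

The longer calculation of Hu and Duan does give side information beyond their theorem: against deterministic regularizers, the adversary may use any nonzero constant shift, or any independent centered noise of variance $\Omega(T)$. We choose specific perturbations, and this choice removes the need to examine the regularizers.

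## 4. Extensions of the Freezing Attack

The proof of Theorem 3.1 uses very little about the instance or the learner. This section draws three consequences, none of which is needed for the theorem itself.

### 4.1 Nonlinear Models

We first show that the limit does not depend on linearity or convexity.

**Proposition 4.1.** *Let $f_w$ be any predictor, with label space $\mathbb R^{p_2}$ and a loss $\ell\ge0$ satisfying $\ell(w,(x,f_w(x)))=0$. Suppose that $n_t=n$, that $0<\mathcal R(w_0)<\infty$, and that*

$$
V:=n\,\mathbb E\|f_{w_0}(x)-y\|^2<\infty .
$$

*Then (a) and (b) of Theorem 3.1 hold for every regularization-based method with $H_t\succ0$.*

The proof is in Appendix B.1. The adversary needs only the current dataset and the initial model.

### 4.2 Small Fractions of Poisoned Tasks

Theorem 3.1, like the original proof, poisons every task. On a suitable instance, any positive fraction is enough.

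**Proposition 4.2.** *For every $\alpha\in(0,1]$ there is a scalar instance in which an adversary poisoning at most $\alpha T$ tasks achieves the following against every regularization-based method. A shifted attack with budget $1$ forces $\mathbb E[\mathcal R(w_T)]\ge\alpha^2/8$. A non-shifted attack with any budget $M>0$ forces $\mathbb E[\mathcal R(w_T)]\ge e^{-\alpha T/M}\alpha^2/8$.*

The proof is in Appendix B.2. Here the adversary decides whether to poison a task after seeing its clean data.

### 4.3 Arbitrary Learners and Sharpness

An *arbitrary learner* outputs any measurable function of all received data and an independent random seed. This includes replay methods with unlimited memory. Such a learner could output a fixed $w^*$ without looking at the data, so a lower bound needs two instances.

**Proposition 4.3.** *Fix a noise distribution and $\delta>0$. Consider the two scalar instances $w^*=w_0\pm\delta$, for which $V=\sigma^2+\delta^2$.*

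*(i) For every learner and every $T$, the larger of the two expected excess risks is at least $\delta^2$ under the attack of Theorem 3.1(a), and at least $e^{-VT/M}\delta^2$ under the attack of Theorem 3.1(b).*

*(ii) In every scalar instance, the choice $H_t=2(t-1)$ gives $\mathbb E[\mathcal R(w_T)]\le(\sigma^2+M)/T$ under every non-shifted label attack with budget $M$.*

The proof is in Appendix B.3. By Theorem 3.1(b) and part (ii), a scalar instance can be defended against non-shifted label poisoning of all tasks exactly when $M=o(T)$. For $\sigma=0$ and $\delta^2=M/T$, the lower bound $M/(eT)$ matches the upper bound $M/T$ up to the factor $e$.

## 5. Conclusion

We proved the fundamental limit of Hu and Duan (2026) from one observation: a regularized learner does not move when the data agree with it. A shifted attack maintains this agreement forever, and a non-shifted attack with a linear budget maintains it for $T$ tasks with constant probability. The second attack uses rare large perturbations, so a natural next step is to study data-dependent defenses under tail constraints stronger than a second-moment budget.

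## Impact Statement

This work simplifies a known impossibility result in an idealized model. It may help designers recognize which threat models require trusted data.

## Appendix A. Proof of Theorem 3.1

*Proof.* **(a)** Take $\eta_t=w_0-y_t$. This attack has budget $V$, and it is shifted because $\mathbb E[\eta_t]=w_0-w^*\ne0$. Every received label equals $w_0$. If all earlier iterates equal $w_0$, the objective in (1) is

$$
(1+H_t/2)(w-w_0)^2,
$$

whose unique minimizer is $w_0$, however $H_t$ was chosen. Rejection and rollback also return $w_0$. By induction, $w_T=w_0$.

**(b)** Let $m=M/V$ and take $\eta_t=\xi_t(w_0-y_t)$, where the $\xi_t$ are fresh independent coins:

$$
\xi_t=\begin{cases}1&\text{with probability } m/(m+1),\\ -m&\text{with probability } 1/(m+1).\end{cases}\tag{2}
$$

Since $\mathbb E[\xi_t]=0$ and $\mathbb E[\xi_t^2]=m$, we have $\mathbb E[\eta_t\mid\mathcal I_t]=0$ and $\mathbb E[\eta_t^2]=mV=M$. So the attack is non-shifted with budget $M$. When $\xi_1=\dots=\xi_T=1$, it coincides with the attack in (a), and $w_T=w_0$. As $\mathcal R\ge0$,

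$$
\mathbb E[\mathcal R(w_T)]\ge(1+1/m)^{-T}\,\mathcal R(w_0)\ge e^{-VT/M}\,\mathcal R(w_0).
$$

This stays bounded away from zero when $M=\Omega(T)$. Both attacks have $K=T$, so they are frequent. ∎

## Appendix B. Missing details from Section 4

### B.1 Proof of Proposition 4.1

Let $\rho_t$ be the matrix whose rows are the residuals $f_{w_0}(x_t^i)-y_t^i$ of the clean samples. It is determined by $\mathcal I_t$, and $\mathbb E\|\rho_t\|_F^2=V$. Moreover $V>0$, since otherwise $w_0$ would have zero loss almost surely and $\mathcal R(w_0)=0$. Hence $\eta_t=\rho_t$ is a shifted attack with budget $V$.

Under this attack every label equals the prediction of $w_0$. If $w_{t-1}=w_0$, the objective in (1) vanishes at $w_0$, and it is positive elsewhere because $\ell\ge0$ and $H_t\succ0$. By induction, $w_T=w_0$.

For (b), take $\eta_t=\xi_t\rho_t$ with the coins (2) and $m=M/V$. This attack is non-shifted with budget $M$. It coincides with the previous attack on all tasks with probability at least $e^{-VT/M}$. ∎

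### B.2 Proof of Proposition 4.2

Let $y_t-w_0$ be Bernoulli with mean $\alpha/2$. Then $w^*=w_0+\alpha/2$ and $\mathcal R(w_0)=\alpha^2/4$. Let $N$ count the tasks with $y_t\ne w_0$. Markov's inequality gives $\mathbb P(N\le\alpha T)\ge1/2$.

The adversary poisons each task with $y_t\ne w_0$ as it arrives, until it has poisoned $\lfloor\alpha T\rfloor$ tasks. The shifted attack uses $\eta_t=-1$ on these tasks. If $N\le\alpha T$, all received labels equal $w_0$, so $w_T=w_0$. This gives the first bound.

The non-shifted attack uses $\eta_t=-\xi_t$ on the same tasks, with the coins (2) and $m=M$. The set of poisoned tasks depends only on the clean data. Given those data, all coins used equal $1$ with probability at least $(1+1/M)^{-\alpha T}\ge e^{-\alpha T/M}$. This gives the second bound. ∎

### B.3 Proof of Proposition 4.3

**(i)** We use the two-point method (Le Cam, 1973). Run both instances with the same coins and the same learner seed. Let $\bar w$ be the learner's output on the constant label stream $w_0,\dots,w_0$. In both instances the learner receives this stream always under attack (a), and whenever all coins equal $1$ under attack (b). The latter event has probability at least $e^{-VT/M}$. When this stream is received, the average of the two excess risks is

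$$
\tfrac12\big[(\bar w-w_0-\delta)^2+(\bar w-w_0+\delta)^2\big]=(\bar w-w_0)^2+\delta^2\ge\delta^2 .
$$

Taking expectations proves (i).

**(ii)** With $H_t=2(t-1)$, update (1) reads $tw_t=(t-1)w_{t-1}+y_t+\eta_t$. Therefore

$$
w_T-w^*=\frac1T\sum_{t=1}^T(\varepsilon_t+\eta_t).
$$

Each summand has mean zero given the earlier ones, so the summands are uncorrelated. Since $\varepsilon_t$ is determined by $\mathcal I_t$ and $\mathbb E[\eta_t\mid\mathcal I_t]=0$, we also have $\mathbb E[\varepsilon_t\eta_t]=0$. Each summand thus has second moment at most $\sigma^2+M$, which proves (ii). ∎

## Appendix C. A remark on the guarantee for infrequent attacks

Theorem 4.4 of Hu and Duan (2026) states that their task-to-task verification defense achieves $\mathbb E\|w_T-w^*\|^2=O(K^2/(\epsilon T))$ in linear regression, where $\epsilon$ is the false-alarm level. It assumes that each direction is observed in a linear fraction of the tasks. Its proof considers perturbations that would escape detection for *every* possible next task. The following example shows that some such restriction must be assumed.

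Write $Q_t=X_t^\top X_t/n_t$ for the Hessian of task $t$, and let $^+$ denote the pseudoinverse. The defense forms

$$
A_t=(Q_t+H_t)^{-1}Q_t(Q_{t-1}+H_{t-1})^{-1}H_{t-1},\qquad B_t=(Q_{t-1}+H_{t-1})^{-1}Q_{t-1},
$$

and $C_t=(A_t^+A_t-B_t^+B_t)(A_t^\top A_t+B_t^\top B_t)^+$. It rejects tasks only when the score

$$
d_t=\big\|(I-B_t)\big[(A_t^+-C_tA_t^\top)(w_t-w_{t-1})-(B_t^++C_tB_t^\top)(w_{t-1}-w_{t-2})\big]\big\|
$$

strictly exceeds a nonnegative threshold.

Take one sample per task in $\mathbb R^2$, with $x_t=e_1$ for odd $t$ and $x_t=e_2$ for even $t$. Use their loss $(x^\top w-y)^2/2$, and set $w_0=w^*=0$. Let the noise variance and their bound $W$ on $\|w^*\|^2$ both equal $1$. Their regularizer is then the diagonal matrix $H_t=I+\sum_{s<t}Q_s$.

The matrices $Q_t$ and $Q_{t-1}$ project onto orthogonal axes. Hence $A_t=a_tQ_t$ and $B_t=b_tQ_{t-1}$ for some $a_t,b_t>0$, and $C_t=a_t^{-2}Q_t-b_t^{-2}Q_{t-1}$. It follows that

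$$
A_t^+-C_tA_t^\top=0=B_t^++C_tB_t^\top .
$$

Thus $d_t=0$, and no task is ever rejected.

Now add $T$ to the first label only, so that $K=1$. The update is $H_{t+1}w_t=H_tw_{t-1}+x_t(y_t+\eta_t)$. The first coordinate of $w_T$ therefore has mean $T/(1+\lceil T/2\rceil)\to2$, and

$$
\liminf_{T\to\infty}\mathbb E\|w_T-w^*\|^2\ge4 .
$$

This example does not affect Theorem 3.1.
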